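# Limits to the Construction of Time-Varying ISS-Lyapunov Functions from Finitely Many Candidate Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bachmann and Ahmed construct time-varying ISS-Lyapunov functions for impulsive systems as functions of time and of one candidate ISS-Lyapunov function. We study how far this construction can be improved by using $m$ time-independent continuous functions, combined by an arbitrary time-dependent rule. Suppose that a linear system is uniformly ISS under the minimum dwell time $\theta_*$ and that its flow is a $C_0$-group. We show that $m\ge4$ candidate functions suffice for every dwell time above $\frac{m-2}{m-3}\theta_*$, independently of the dimension. Conversely, finite-dimensional linear examples show that $m\ge3$ functions cannot guarantee a dwell time below $\frac{m-1}{m-2}\theta_*$, and that two functions guarantee no multiple of $\theta_*$. This determines the worst-case number of functions for finite-dimensional linear systems up to one. For nonlinear systems there is no such bound. We give an ISS transport equation with multiplicative inputs for which no finite number of functions suffices for any impulse sequence whose dwell times are bounded and at least one.

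## 1. Introduction

The state of an impulsive system follows a differential equation, the *flow*, and is reset by a *jump* at prescribed times. Its robustness to disturbances is described by input-to-state stability (ISS), a notion due to Sontag (1989). The usual proof of ISS combines a time-independent *candidate ISS-Lyapunov function* $V_{\rm cand}$ with a dwell-time condition; see Hespanha et al. (2008) and Dashkovskiy and Mironchenko (2013).

Bachmann and Ahmed (2022) turn such a proof into a *time-varying ISS-Lyapunov function* of the form $V(t,x)=\Phi(t,V_{\rm cand}(x))$. Their aim is to join the simplicity of candidate functions with the generality of time-varying ones, for which a converse theorem is available. This raises the question of how much of that generality can be reached from time-independent functions. We therefore consider all constructions

$$V(t,x)=\Phi\big(t,W_1(x),\dots,W_m(x)\big),\tag{1}$$

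where the $W_j$ are continuous and $\Phi$ is arbitrary.

Several lines of work are related to this question. Ahmed et al. (2024) extend the construction and the converse theorem to impulsive switched systems. Briat et al. (2026) characterize dwell-time stability of linear impulsive systems on Banach spaces by timer-dependent functionals. These results do not bound $m$. Della Rossa and Tanwani (2025) show for switched systems that conditions of candidate type can miss the true dwell time. Allerhand and Shaked (2011) interpolate finitely many quadratic forms in time, which is an instance of (1) in each mode. Their method recovers the quadratic dwell-time criterion on a sufficiently fine, system-dependent grid (Xiang, 2015). The complexity lower bounds of Ahmadi and Jungers (2016) and Mason et al. (2023) concern prescribed classes of Lyapunov functions, such as polynomial or polyhedral ones. We are not aware of a lower bound covering all functions (1), or of a construction whose size is independent of the system.

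In this paper, we provide both. Suppose that ISS holds uniformly under the minimum dwell time $\theta_*$, and that an ISS-Lyapunov function is sought for dwell times of at least $\theta>\theta_*$. For finite-dimensional linear systems, we prove that the worst-case number of functions in (1) is

$$\Big\lceil\frac{\theta_*}{\theta-\theta_*}\Big\rceil+2\qquad\text{or}\qquad\Big\lceil\frac{\theta_*}{\theta-\theta_*}\Big\rceil+3 .$$

In particular, two functions can lose an arbitrarily large factor in the dwell time, whereas four candidate functions lose at most the factor two. The construction also applies to $C_0$-groups on Banach spaces. In the nonlinear infinite-dimensional class considered by Bachmann and Ahmed (2022), we then exhibit a single ISS system for which (1) fails for every $m$ and every impulse period $\theta\ge1$.

Section 2 contains the definitions. Section 3 gives a necessary condition for a representation (1). Section 4 presents the construction and the two impossibility results, and Section 5 concludes. Technical lemmas are collected in the Appendix.

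## 2. Preliminaries and Input-to-State Stability

We write $a^+=\max\{a,0\}$ and denote the maximum norm on $\mathbb R^m$ by $|\cdot|_\infty$. The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual comparison classes, and $\mathcal P$ is the class of continuous positive definite functions on $[0,\infty)$. Left limits carry the superscript $-$. The derivative of a Lyapunov function along a solution is the upper right Dini derivative.

Let $X$ and $U$ be real Banach spaces and $I=[t_0,\infty)$. The set $U_c$ consists of the bounded, piecewise continuous, right-continuous inputs $u:I\to U$, with the supremum norm $\|u\|_\infty$. For $\theta>0$, let $\mathcal S_\theta$ be the set of impulse sequences $S=\{t_i\}_{i\in\mathbb N}$ whose *dwell times* $t_{i+1}-t_i$, $i\in\mathbb N_0$, are all at least $\theta$. We consider mild solutions of

$$\begin{aligned}\dot x(t)&=Ax(t)+f(x(t),u(t)),&&t\in I\setminus S,\\ x(t)&=g(x^-(t),u^-(t)),&&t\in S,\end{aligned}\tag{2}$$

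where $A$ generates a $C_0$-semigroup $T$ on $X$. Solutions may start from any pair $(t_*,x_*)\in I\times X$. They are unique and global for all systems below. We call (2) *linear* if

$$f(x,u)=Bu,\qquad g(x,u)=Jx+Du\tag{3}$$

with bounded linear operators $B$, $J$ and $D$.

**Definition 1.** System (2) is *ISS over* $\mathcal S_\theta$ if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that

$$\|x(t)\|\le\beta(\|x_*\|,t-t_*)+\gamma(\|u\|_\infty),\qquad t\ge t_*,$$

for all $S\in\mathcal S_\theta$, all initial pairs $(t_*,x_*)$ and all $u\in U_c$.

The next two definitions follow Bachmann and Ahmed (2022).

**Definition 2.** A continuous function $V_{\rm cand}:X\to[0,\infty)$ is a *candidate ISS-Lyapunov function* if there are $\psi_1,\psi_2,\eta\in\mathcal K_\infty$, $\psi_3\in\mathcal K$, $\alpha\in\mathcal P$ and $\rho\in\mathcal P\cup(-\mathcal P)$ with the following properties.

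1. $\psi_1(\|x\|)\le V_{\rm cand}(x)\le\psi_2(\|x\|)$ for all $x\in X$.
2. Whenever $V_{\rm cand}(x)\ge\eta(\|u\|_\infty)$, flows satisfy $\frac{d}{dt}V_{\rm cand}(x)\le-\rho(V_{\rm cand}(x))$ and jumps satisfy $V_{\rm cand}(g(x,u))\le\alpha(V_{\rm cand}(x))$.
3. Whenever $V_{\rm cand}(x)<\eta(\|u\|_\infty)$, jumps satisfy $V_{\rm cand}(g(x,u))\le\psi_3(\|u\|_\infty)$.

**Definition 3.** Fix $S$. Let $V:I\times X\to[0,\infty)$ be such that its restriction to each set $[t_i,t_{i+1})\times X$ extends continuously to the closure. It is an *ISS-Lyapunov function* if there are $\alpha_1,\alpha_2,\chi\in\mathcal K_\infty$, $\alpha_3\in\mathcal K$ and $\varphi\in\mathcal P$ with the following properties.

1. $\alpha_1(\|x\|)\le V(t,x)\le\alpha_2(\|x\|)$ on $I\times X$.
2. Along every solution, $\frac d{dt}V(t,x)\le-\varphi(V(t,x))$ whenever $t\notin S$ and $V(t,x)\ge\chi(\|u\|_\infty)$. Moreover, $V(t_i,g(x,u))\le V(t_i^-,x)$ whenever $V(t_i^-,x)\ge\chi(\|u\|_\infty)$.
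3. $V(t_i,g(x,u))\le\alpha_3(\|u\|_\infty)$ whenever $V(t_i^-,x)<\chi(\|u\|_\infty)$.

**Definition 4.** Let $W=(W_1,\dots,W_m):X\to\mathbb R^m$ be continuous. We say that $V$ is *built from* $W$, or *built from $m$ functions*, if (1) holds for some function $\Phi$.

**Remark 1.** No monotonicity or regularity of $\Phi$ is required, and the $W_j$ need not be candidate functions. In our lower bounds, both $W$ and $\Phi$ may depend on the entire sequence $S$, and the gain $\chi$ is arbitrary. On $X=\mathbb R^n$, every $V$ is built from the $n$ coordinates, so the issue is whether $m$ can be bounded independently of the dimension.

## 3. Necessary condition for the construction

A function built from $W$ cannot distinguish states with the same value of $W$. It therefore keeps decreasing when such states are exchanged along a solution.

**Definition 5.** A *$W$-solution* on a compact time interval is a right-continuous function that solves (2) except at finitely many times $t\notin S$. At these times, called *exchanges*, it restarts from a state $x(t)$ with $W(x(t))=W(x^-(t))$.

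**Lemma 1.** *Let $V$ be an ISS-Lyapunov function built from $W$. Let $0<r\le R$ and $c\ge0$ satisfy $\chi(c)\le\alpha_1(r)$. Then the $W$-solutions with $r\le\|x(t)\|\le R$ and $\|u\|_\infty\le c$ have uniformly bounded duration.*

**Proof.** The function $t\mapsto V(t,x(t))$ is continuous at exchanges and takes values in $[\alpha_1(r),\alpha_2(R)]$. Hence Property 2 of Definition 3 applies throughout. The function does not increase at jumps. Between jumps, it decreases at least at the rate $\varphi_0=\min_{[\alpha_1(r),\alpha_2(R)]}\varphi>0$. The duration is thus at most $\alpha_2(R)/\varphi_0$. ∎

## 4. Main results

### 4.1 Construction for linear systems

We first show that a fixed number of candidate functions suffices for a fixed relative increase of the dwell time. The group assumption holds for every bounded $A$, and hence in every finite dimension.

**Theorem 1.** *Let the linear system (2), (3) be ISS over $\mathcal S_{\theta_*}$, and let $A$ generate a $C_0$-group. Let $m\ge4$ and*

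$$\theta>\frac{m-2}{m-3}\,\theta_*,$$

*where equality is also allowed if $A$ is bounded. Then there are candidate ISS-Lyapunov functions $W_1,\dots,W_m$ and a function $\Phi$ such that, for every $S\in\mathcal S_\theta$,*

$$V(t,x)=\Phi\big(t-t_i,W_1(x),\dots,W_m(x)\big),\qquad t\in[t_i,t_{i+1}),$$

*is an ISS-Lyapunov function.*

The idea is to mark each orbit of the unforced flow at equally spaced times. One function records the position along the orbit. The other $m-1$ functions store the norms of the nearby marked points, which do not change during the flow. A mark that is no longer needed is replaced by one further ahead.

**Proof.** By Lemma 2 in the Appendix, there are $\theta_0>0$ with $\theta>\frac{m-2}{m-3}\theta_0$, an equivalent norm $|\cdot|$ and constants $0<\lambda\le\Lambda$, $q\in(0,1)$ such that

$$e^{-\Lambda t}|x|\le|T(t)x|\le e^{-\lambda t}|x|\quad(t\ge0),\qquad|T(\theta_0)Jx|\le q|x|.\tag{4}$$

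Choose $h$ with $\theta_0/(m-3)<h<\theta-\theta_0$. Then choose $\sigma\in(0,h)$ so small that

$$\theta_1:=\theta_0+h+\sigma\le\theta,\qquad\theta_1+h+\sigma<(m-1)h.\tag{5}$$

Below, $C$ denotes positive constants that do not depend on states, times, inputs, or the parameter $\varepsilon\in(0,1]$ fixed in Step 3.

*Step 1: Definition of the functions.* For $x\ne0$, let $p(x)$ be the unique real number with $|T(p(x))x|=1$. The function $e^{p}$ is the canonical homogeneous norm of homogeneity theory (Polyakov, 2020). Put

$$E(r,x)=|T(p(x)-r)x|,\qquad r\in\mathbb R.$$

Then $p(T(t)x)=p(x)-t$ and $E(r,T(t)x)=E(r,x)$. Moreover, $E(0,x)=1$, $E(p(x),x)=|x|$, and

$$e^{\lambda s}E(r,x)\le E(r+s,x)\le e^{\Lambda s}E(r,x),\qquad s\ge0.\tag{6}$$

For $n\in\mathbb Z$, let $E_n(x)=E(nh,x)$ and $K_n=[nh-h-\sigma,\,nh+\theta_1]$. We define continuous functions of $r$ by prescribing

$$\begin{aligned}F(r,x)&=E_n(x)&&\text{for }r\in[nh+\sigma,(n+1)h],\\ G(r,x)&=E_n(x)&&\text{for }r=nh,\\ R_j(r,x)&=E_n(x)&&\text{for }r\in K_n,\ n\equiv j\ \ (\mathrm{mod}\ m-1),\end{aligned}$$

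where $j=1,\dots,m-1$, and interpolating affinely on the remaining intervals. By (5), intervals $K_n$ with the same residue are disjoint, so $R_j$ is well defined. All these functions are nondecreasing in $r$. For $\tau\ge0$, set

$$\begin{aligned}W_m(x)&=e^{\lambda p(x)}+e^{\Lambda p(x)},\\ W_j(x)&=W_m(x)+R_j(p(x),x),\qquad j=1,\dots,m-1,\\ \tilde V(\tau,x)&=F\big(p(x)-\theta_0+\min\{\tau,\theta_1\},x\big)+\varepsilon\,G(p(x),x).\end{aligned}$$

Each of them is given the value zero at $x=0$. Finally, let $V(t,x)=\tilde V(t-t_i,x)$ for $t\in[t_i,t_{i+1})$.

*Step 2: $V$ is built from $W$.* The value $F(r,x)$ is a convex combination of numbers $E_n(x)$ with $nh\in[r-h-\sigma,r]$. In particular,

$$E(r-h-\sigma,x)\le F(r,x)\le E(r,x).\tag{7}$$

Similarly, $G(r,x)$ involves only indices with $|nh-r|\le h$. Hence $\tilde V(\tau,x)$ is determined by $\tau$, by $p(x)$, and by the numbers $E_n(x)$ with

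$$p(x)-\theta_1\le nh\le p(x)+h+\sigma.$$

These inequalities mean $p(x)\in K_n$. For such $n$, we have $E_n(x)=W_j(x)-W_m(x)$ with $j\equiv n$. The value $W_m(x)$ determines whether $x=0$ and, if $x\ne0$, determines $p(x)$. This gives the function $\Phi$.

*Step 3: Bounds and jumps.* Each of the terms $F$, $G$, $R_j$ in the definitions of $\tilde V$ and $W_j$ is a convex combination of numbers $E_n(x)$ with $|nh-p(x)|\le C$. By (6), each term lies between $|x|/C$ and $C|x|$. Also by (6),

$$|x|\le W_m(x)\le|x|+|x|^{\lambda/\Lambda}+|x|^{\Lambda/\lambda}.$$

Therefore,

$$|x|/C\le\tilde V(\tau,x)\le C|x|,\qquad W_m\le W_j\le CW_m.\tag{8}$$

This proves Property 1 in Definitions 2 and 3.

From (7), we obtain $\tilde V(0,y)\le|T(\theta_0)y|+\varepsilon C|y|$ for all $y$, and $\tilde V(\tau,x)\ge|x|$ for $\tau\ge\theta_1$. By (4), we can fix $\varepsilon$ so small that, for some $q'<1$,

$$\tilde V(0,Jx+Du)\le q'\tilde V(\tau,x)+C\|u\|_\infty,\qquad\tau\ge\theta_1.$$

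All dwell times are at least $\theta_1$. The jump conditions of Definition 3 thus hold for every $\chi\in\mathcal K_\infty$ with $\chi(s)\ge Cs/(1-q')$.

Furthermore, $W_j(Jx+Du)$ is bounded by a $\mathcal K_\infty$-function of $W_j(x)+\|u\|_\infty$. This yields the jump conditions of Definition 2 for every $\eta\in\mathcal K_\infty$.

*Step 4: Continuity and flows.* Let $\kappa(a)=\min\{a^{\lambda/\Lambda},a^{\Lambda/\lambda}\}$. The weights in the convex combinations of Step 3 are uniformly Lipschitz in $p(x)$ and $\tau$. Lemma 3 in the Appendix therefore gives

$$|\tilde V(\tau,x)-\tilde V(\tau,y)|\le C|x|\frac{|x-y|}{\kappa(|x|)},\qquad|W_j(x)-W_j(y)|\le CW_m(x)\frac{|x-y|}{\kappa(|x|)}\tag{9}$$

for $x\ne0$ and $|x-y|\le\kappa(|x|)/2$. Together with the bounds of Step 3, this proves the required continuity.

Along the unforced flow, all $E_n$ are constant and $p$ decreases at unit rate. The terms $F$ and $R_j$ do not increase, because their first arguments do not. By (6), the slopes of $G(\cdot,x)$ near $p(x)$ are at least $|x|/C$. Finally, $\frac d{dt}W_m\le-\lambda W_m$.

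After a time $s$, a forced solution starting at $x$ differs from $T(s)x$ by at most $Cs\|u\|_\infty$. Applying (9) at $T(s)x$, we find for $x\ne0$ that

$$\frac d{dt}V\le-\frac{\varepsilon}{C}|x|+C|x|\frac{\|u\|_\infty}{\kappa(|x|)},\qquad\frac d{dt}W_j\le-\lambda W_m+CW_m\frac{\|u\|_\infty}{\kappa(|x|)}.$$

By (8), the flow inequalities hold with linear rates $\varphi,\rho\in\mathcal P$ whenever $\kappa(|x|)$ is at least a suitable multiple of $\|u\|_\infty$. Since $\kappa\in\mathcal K_\infty$, this is implied by $V\ge\chi(\|u\|_\infty)$, respectively $W_j\ge\eta(\|u\|_\infty)$, for sufficiently large $\chi,\eta\in\mathcal K_\infty$. At $x=0$, these conditions force $u=0$, and the solution stays at zero. ∎

### 4.2 Lower bound for linear systems

We now show that Theorem 1 is optimal up to one function. Call $S\in\mathcal S_\theta$ *rich* if every finite tuple of numbers in $[\theta,\infty)$ is approximated arbitrarily well by tuples of consecutive dwell times of $S$. For example, independent and identically distributed dwell times with support $[\theta,\infty)$ give a rich sequence almost surely.

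**Theorem 2.** *Let $m\in\mathbb N$ and $\theta>\theta_*>0$. If $m\ge3$, assume that*

$$\theta<\frac{m-1}{m-2}\,\theta_*.$$

*Then there are $n\in\mathbb N$ and $A,J\in\mathbb R^{n\times n}$ such that the system*

$$\dot x(t)=Ax(t)+u(t),\quad t\notin S,\qquad x(t)=Jx^-(t),\quad t\in S,\tag{10}$$

*is ISS over $\mathcal S_{\theta_*}$, but has no ISS-Lyapunov function built from $m$ functions for any rich $S\in\mathcal S_\theta$.*

We use states whose squared norm decays along a staircase with $m$ steps. Any admissible $W$ must record the $m$ heights approximately. A degree argument then shows that it cannot also record the progress of the flow.

**Proof.** Adding a zero component to $W$ if necessary, we may assume $m\ge2$. Put $\delta=\theta-\theta_*$. The hypothesis gives $\theta/(m-1)>\delta$. Choose an integer $N\ge2$ so large that $h=\theta/N$ satisfies

$$\frac{\theta-2h}{m-1}>\delta+h.$$

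Let $c_1<\dots<c_m$ be equally spaced, with $c_1=h-\delta$ and $c_m=\theta_*-h$. The intervals $K_j=[c_j,c_j+\delta+h]$ are pairwise disjoint, and

$$h\in K_1,\qquad\theta_*\in K_m.\tag{11}$$

Define $a^0\in\mathbb R^m$ by $a^0_j=3N(m+1-j)$, and let $Q=\{a\in\mathbb R^m:|a-a^0|_\infty\le N\}$. Every $a\in Q$ satisfies $\bar a\ge a_1>\dots>a_m>0$, where $\bar a=(3m+1)N$.

*Step 1: Staircases.* Choose unit vectors $b_1,\dots,b_m\in L^2(-\delta,\infty)$ such that $b_j$ is supported between $K_j$ and $K_{j+1}$ for $j<m$, and $b_m$ is supported to the right of $K_m$. With $a_{m+1}=0$, we have

$$\int_s^\infty\Big(\sum_{i=1}^m\sqrt{a_i-a_{i+1}}\;b_i(r)\Big)^2dr=a_j,\qquad a\in Q,\ s\in K_j.$$

Let $H$ be the space of functions $P(r)e^{-r}$, where $P$ is a polynomial of degree less than $\nu$, with the inner product of $L^2(0,\infty)$. The operator $A_0=d/dr$ maps $H$ to itself, and

$$\|e^{A_0s}y\|^2=\int_s^\infty y(r)^2\,dr,\qquad y\in H,\ s\in\mathbb R.$$

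Thus $e^{A_0s}$ is a contraction for $s\ge0$.

By completeness of the Laguerre functions, the union of the spaces $H$ over all $\nu$ is dense in $L^2(-\delta,\infty)$. We can therefore fix $\nu\ge2$ and approximations $\tilde b_i\in H$ of the $b_i$ such that

$$\xi(a)=\sum_{i=1}^m\sqrt{a_i-a_{i+1}}\;\tilde b_i$$

satisfies $\big|\|e^{A_0s}\xi(a)\|^2-a_j\big|\le\frac18$ for all $j$, all $a\in Q$ and all $s\in K_j$. In particular, $\xi(a)\ne0$.

Put $l=2\nu-1$, $A_\varepsilon=A_0-\varepsilon\,\mathrm{id}$ and $q=e^{-\varepsilon(\theta_*+l(\theta+2\pi))}$. Fix $\varepsilon>0$ so small that

$$\big|\|e^{A_\varepsilon s}\xi(a)\|^2-a_j\big|\le\tfrac14\quad(a\in Q,\ s\in K_j),\qquad q^2\ge\frac{\bar a+1/4}{\bar a+3/4}.\tag{12}$$

*Step 2: The system.* Identify $H$ isometrically with $\mathbb R^\nu$. Any unit vector can be taken to the first basis vector by $\nu-1$ rotations in fixed coordinate planes, and from there to any other unit vector by $\nu-1$ more. Let $\Omega_1,\dots,\Omega_{l-1}$ be the skew-symmetric generators of these rotations, each with period $2\pi$, and let $\Omega_l=0$. On $X=H^{l+1}$, define

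$$\begin{aligned}A&=\operatorname{diag}(A_0,\Omega_1,\dots,\Omega_l)-\varepsilon\,\mathrm{id},\\ J(x_0,\dots,x_l)&=(e^{-A_0\theta_*}x_l,\,x_0,\dots,x_{l-1}).\end{aligned}$$

For $S\in\mathcal S_{\theta_*}$ and $t\in[t_i,t_{i+1})$, consider

$$\|e^{A_0(\theta_*-t+t_i)^+}x_0\|^2+\|x_1\|^2+\dots+\|x_l\|^2.$$

This expression is uniformly equivalent to $\|x\|^2$ and is unchanged by jumps. Along unforced flows, it decays at least at the exponential rate $2\varepsilon$. By variation of constants, (10) is ISS over $\mathcal S_{\theta_*}$.

*Step 3: Steering by dwell times.* We identify $y\in H$ with $(y,0,\dots,0)\in X$. Start from $y\ne0$ just before a jump, with $u=0$. After $l+1$ jumps separated by dwell times $s_1,\dots,s_l$, the state is

$$e^{-\varepsilon(s_1+\dots+s_l)}\,e^{-A_0\theta_*}\,e^{s_{l-1}\Omega_{l-1}}\cdots e^{s_1\Omega_1}y\in H.$$

Its direction can be prescribed by choosing $s_1,\dots,s_{l-1}\in[\theta,\theta+2\pi)$. Its length can then be reduced by choosing $s_l\ge\theta$. Hence we can reach exactly every $z\in H\setminus\{0\}$ with $\|e^{A_\varepsilon\theta_*}z\|\le q\|y\|$. By (12), this gives the following property.

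**(R)** Let $a,a'\in Q$, $s\in K_j$, $s'\in K_{j'}$ and $a'_{j'}\ge a_j+1$. Then dwell times of at least $\theta$ steer the pre-jump state $e^{A_\varepsilon s'}\xi(a')$ to the post-jump state $e^{A_\varepsilon(s-\theta_*)}\xi(a)$.

*Step 4: There are no loops.* Suppose that, for some rich $S\in\mathcal S_\theta$, an ISS-Lyapunov function is built from $W:X\to\mathbb R^m$. A *loop* is a nowhere vanishing unforced $W$-solution of positive duration, for any choice of dwell times of at least $\theta$, that starts and ends at the same post-jump state. We claim that no loop exists.

Suppose that one does. Its norm stays in some interval $[r,R]$ with $r>0$. Choose $c>0$ with $\chi(c)\le\alpha_1(r)$. Repeat the loop any finite number of times, and denote the resulting dwell times by $\tau_1,\dots,\tau_k$. By richness, $S$ has consecutive dwell times $\tau'_1,\dots,\tau'_k$ with

$$|\tau_i/\tau'_i-1|\,\|A\|R\le c.$$

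Rescale time affinely on each dwell interval. The result is a $W$-solution for $S$, with input $u=(\tau_i/\tau'_i-1)Ax$ on the $i$-th interval. Thus $\|u\|_\infty\le c$, and the duration can be made arbitrarily long. This contradicts Lemma 1.

*Step 5: $W$ records the heights.* Define $\Psi(\mu,a)=W(e^{A_\varepsilon\mu}\xi(a))$ on $[0,h]\times Q$. We claim that

$$\Psi(\mu,a)=\Psi(\mu',a')\quad\Longrightarrow\quad|a-a'|_\infty<1.\tag{13}$$

Otherwise, by symmetry, we may assume $a'_j\ge a_j+1$ for some $j$. Put $\tau=\theta_*-c_j\in(0,\theta)$. Start after a jump at $e^{A_\varepsilon(c_j+\mu-\theta_*)}\xi(a)$. After time $\tau$, the state is $e^{A_\varepsilon\mu}\xi(a)$, and we exchange it for $e^{A_\varepsilon\mu'}\xi(a')$. After a further time $\theta-\tau$, the state is $e^{A_\varepsilon(c_j+\delta+\mu')}\xi(a')$.

Both $c_j+\mu$ and $c_j+\delta+\mu'$ lie in $K_j$. Property (R) therefore closes a loop, contrary to Step 4.

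*Step 6: $W$ loses the progress of the flow.* By (13) and Lemma 4 in the Appendix, we can successively choose $a^1,\dots,a^{N-1}\in Q$ with

$$|a^{i+1}-a^i|_\infty\le1,\qquad W(\xi(a^{i+1}))=W(e^{A_\varepsilon h}\xi(a^i)).$$

Start after a jump at $\xi(a^0)$, flow for time $h$, exchange the state for $\xi(a^1)$, and continue in this way. After time $Nh=\theta$, the state is $e^{A_\varepsilon h}\xi(a^{N-1})$. Since $m\ge2$,

$$a_1^{N-1}\ge a_1^0-N\ge a_m^0+1.$$

By (11) and (R), we can return to $\xi(a^0)$. This is a loop, which contradicts Step 4. ∎

**Corollary 1.** *Fix $\theta>\theta_*>0$. Let $m_*$ be the least $m$ such that every finite-dimensional linear system that is ISS over $\mathcal S_{\theta_*}$ has, for every $S\in\mathcal S_\theta$, an ISS-Lyapunov function built from $m$ functions. Then*

$$\Big\lceil\frac{\theta_*}{\theta-\theta_*}\Big\rceil+2\;\le\;m_*\;\le\;\Big\lceil\frac{\theta_*}{\theta-\theta_*}\Big\rceil+3.$$

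**Proof.** Theorem 2 excludes every $m$ with $m-2<\theta_*/(\theta-\theta_*)$. Since $A$ is bounded, Theorem 1 applies whenever $m-3\ge\theta_*/(\theta-\theta_*)$. ∎

**Remark 2.** The upper bound uses candidate functions that do not depend on $S$, and a rule that needs only the time since the last impulse. Allowing arbitrary continuous functions and knowledge of all future impulses thus saves at most one function in the worst case. The dimension of the example in Theorem 2 depends on $m$, $\theta$ and $\theta_*$.

### 4.3 Impossibility for nonlinear systems

Let $X$ be the space of bounded uniformly continuous functions on $[0,\infty)$ with the supremum norm. Let $U=X\times\mathbb R$ carry the maximum norm, and write $u=(v,w)$. Consider

$$\begin{aligned}\partial_tx(t,\zeta)&=\partial_\zeta x(t,\zeta)-\big(1+|v(t,\zeta)|\big)\,x(t,\zeta),&&t\notin S,\\ x(t,\zeta)&=\big(1+w^-(t)(1-\zeta)^+\big)\,x^-(t,0),&&t\in S.\end{aligned}\tag{14}$$

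This is system (2) with $T(t)x=e^{-t}x(\cdot+t)$ and $f(x,u)=-|v|x$. Both $f$ and $g$ are Lipschitz on bounded sets, so Assumption 1 of Bachmann and Ahmed (2022) holds. Between impulses, the mild solution is

$$x(t,\zeta)=x(s,\zeta+t-s)\exp\Big(-(t-s)-\int_s^t|v(r,\zeta+t-r)|\,dr\Big).\tag{15}$$

**Theorem 3.** *System (14) is ISS over $\mathcal S_1$ and has an ISS-Lyapunov function for every $S\in\mathcal S_1$. If the dwell times of $S\in\mathcal S_1$ are bounded, then no ISS-Lyapunov function for $S$ is built from finitely many functions. In particular, this holds for periodic impulses with any period $\theta\ge1$.*

The proof uses two classical results.

- The *Borsuk–Ulam theorem* (Deimling, 1985, §4): a continuous map from the boundary of a box in $\mathbb R^{m+1}$ to $\mathbb R^m$ takes the same value at two points that are symmetric about the center. Its use for lower bounds on continuous parametrizations is familiar from approximation theory (DeVore et al., 1989).
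- *Ramsey's theorem* (Graham et al., 1990): for all $k,k',k''\in\mathbb N$ there is an $n$ such that every coloring of the $k$-subsets of $\{1,\dots,n\}$ with $k'$ colors is constant on the $k$-subsets of some set of $k''$ elements.

**Proof.** *Step 1: ISS.* Let $b(t)=e^{-(t-t_*)}\|x_*\|$. Up to the first impulse after $t_*$, we have $\|x(t)\|\le b(t)$. If $|x^-(t_i,0)|\le b(t_i)$, then

$$\|x(t_i)\|\le(1+\|u\|_\infty)b(t_i),\qquad|x(t_i,\zeta)|\le b(t_i)\quad\text{for }\zeta\ge1.$$

Since $t_{i+1}-t_i\ge1$, formula (15) gives $|x^-(t_{i+1},0)|\le b(t_{i+1})$. By induction,

$$\|x(t)\|\le(1+\|u\|_\infty)b(t)\le b(t)+b(t)^2+\|u\|_\infty^2,$$

which is ISS over $\mathcal S_1$.

Let $\kappa$ be the inverse of $a\mapsto a+a^2$ on $[0,\infty)$, and define

$$V(t,x)=\max\Big\{\sup_{\zeta\ge(1-t+t_i)^+}|x(\zeta)|,\ \kappa(\|x\|)\Big\},\qquad t\in[t_i,t_{i+1}).$$

The second entry ensures coercivity, as in the construction of Bachmann and Ahmed (2022). We have $\kappa(\|x\|)\le V(t,x)\le\|x\|$. From (15) and $\kappa(e^{-s}a)\le e^{-s/2}\kappa(a)$, we obtain $\frac d{dt}V\le-V/2$. At impulses, $V(t_i^-,x)=\|x\|$ and $V(t_i,g(x,u))\le\max\{\|x\|,\|u\|_\infty\}$. Thus $V$ is an ISS-Lyapunov function with $\chi=\alpha_3=\mathrm{id}$.

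*Step 2: Constants and steering.* Now let the dwell times of $S$ lie in $[1,\Theta]$. Suppose that some ISS-Lyapunov function, with comparison functions $\alpha_1$ and $\chi$, is built from $W:X\to\mathbb R^m$. We fix constants in the following order.

- Choose an integer $N\ge2$ such that $h=\Theta/N$ satisfies $(2m+1)h\le1/2$.
- Take $n$ from Ramsey's theorem with $k=m+2$, $k'=m+1$ and $k''=(N-1)(m+2)+1$.
- Put $c=\max\{2e^n,(2n+2)N\}$.
- Choose $\Gamma>0$ with $\alpha_1(\Gamma)\ge\chi(c)$.

A *profile* is a function $y\in X$ with values in $[0,2n+2]$. It represents the state $\Gamma e^y$. For profiles $y$ and $z$, write $y\to z$ if

$$z(\zeta)\le y(\zeta+s)-1\qquad\text{for all }\zeta\ge0,\ s\in[0,h].$$

In this case, $\Gamma e^y$ can be steered to $\Gamma e^z$ by a flow of any duration $s\in[1/N,h]$. Indeed, let

$$\Delta(\zeta)=y(\zeta+s)-s-z(\zeta)\in[0,2n+2],$$

and put $\Delta(\zeta)=\Delta(0)$ for $\zeta<0$. By (15), the input $v(t,\zeta)=\Delta(\zeta+t-s)/s$, $t\in[0,s]$, performs the transfer. Its norm is at most $c$. The norm of the state is nonincreasing during the transfer and hence stays in $[\Gamma,\Gamma e^{2n+2}]$.

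*Step 3: Exchanges.* Let $s_j=2(j-1)h$ for $j=1,\dots,m+1$. For $a\in\mathbb R^{m+1}$, let $y_a$ be the continuous function that equals $a_j$ on $[s_j,s_j+h]$, is affine between these intervals, and is constant after the last one.

Consider integers $n\ge L_0>L_1>\dots>L_{m+1}\ge1$. Apply the Borsuk–Ulam theorem to $a\mapsto W(\Gamma e^{y_a})$ on the boundary of the box $\prod_{j=1}^{m+1}[L_j,L_{j-1}]$. Symmetric boundary points lie on opposite faces. We thus obtain points $a,b$ in the box and an index $j$ such that

$$W(\Gamma e^{y_a})=W(\Gamma e^{y_b}),\qquad a_j=L_j,\qquad b_j=L_{j-1}.$$

Both profiles are nonincreasing and satisfy

$$L_{m+1}\le y_a,y_b\le L_0,\qquad y_a\le L_j\ \text{ on }[s_j,\infty),\qquad y_b\ge L_{j-1}\ \text{ on }[0,s_j+h].\tag{16}$$

Fix one such choice for each set $\{L_0,\dots,L_{m+1}\}$ and give the set the color $j$. Ramsey's theorem yields $(N-1)(m+2)+1$ integers whose $(m+2)$-subsets all have the same color $j$.

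List these integers in decreasing order. Cut the list into $N-1$ upper blocks of length $j$, followed by one element $\ell$, followed by $N-1$ lower blocks of length $m+2-j$. Let $L^i=(L^i_0,\dots,L^i_{m+1})$ consist of the $i$-th upper block and the $i$-th lower block, and let $a^i,b^i$ be the corresponding points. Then

$$L_0^{i+1}\le L_{j-1}^i-1,\qquad L_j^{i+1}\le L_{m+1}^i-1,\qquad L^i_j+1\le\ell\le L^i_{j-1}-1.\tag{17}$$

By (16) and (17), we have $y_{b^i}\to y_{a^{i+1}}$ for $1\le i\le N-2$. The first inequality of (17) gives this for $\zeta\le s_j$, and the second gives it for $\zeta\ge s_j$.

*Step 4: A $W$-solution that does not decay.* Take $w\equiv2e^n$ and define the profiles

$$y_+(\zeta)=\ell+\ln\big(1+2e^n(1-\zeta)^+\big),\qquad y_-(\zeta)=\min\{\ell,\ y_{b^{N-1}}(\zeta+h)-1\}.$$

We have $y_+\ge n+1$ on $[0,1/2]$ and $y_+\ge\ell$ everywhere. Since $s_j+h\le1/2$, inequalities (16) and (17) give $y_+\to y_{a^1}$.

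Since $y_{b^{N-1}}$ is nonincreasing, we also have $y_{b^{N-1}}\to y_-$. Moreover, $y_{b^{N-1}}(h)\ge\ell+1$, so $y_-(0)=\ell$. The jump therefore maps $\Gamma e^{y_-}$ to $\Gamma e^{y_+}$.

Divide each dwell interval of $S$ into $N$ equal parts. Their length lies in $[1/N,h]$. On these parts, follow the $N$ arrows of

$$y_+\to y_{a^1}\sim y_{b^1}\to\dots\to y_{a^{N-1}}\sim y_{b^{N-1}}\to y_-,$$

where $\sim$ denotes an exchange. Every impulse restores $\Gamma e^{y_+}$. We obtain $W$-solutions of arbitrarily long duration with $\Gamma\le\|x(t)\|\le\Gamma e^{2n+2}$ and $\|u\|_\infty\le c$. This contradicts Lemma 1. ∎

**Remark 3.** The norm is a candidate ISS-Lyapunov function for (14), with $\rho(a)=a$ and $\alpha(a)=a+a^2$. For $u=0$, it decays exponentially along flows and does not increase at jumps. One time-independent function thus proves stability of the unforced system, and the obstruction in Theorem 3 comes from the inputs.

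## 5. Conclusion

We bounded the number of time-independent functions needed to construct a time-varying ISS-Lyapunov function under a minimum dwell time. For linear systems whose flow is a group and for $m\ge4$, the best dwell-time factor that $m$ functions can guarantee lies between $1+\frac1{m-2}$ and $1+\frac1{m-3}$. With one or two functions, the factor is unbounded. For nonlinear systems on Banach spaces, no finite number of functions guarantees any factor.

We have not determined which of the two values in Corollary 1 is the correct one. In particular, we do not know whether three functions guarantee a bounded factor for finite-dimensional linear systems. The extension of Theorem 1 to semigroups that are not groups is also left open.

## Appendix A. Technical Results

The first norm in the next proof is the standard supremum construction for dwell-time constraints; compare Wirth (2005) and Briat et al. (2026).

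**Lemma 2.** *Let the linear system (2), (3) be ISS over $\mathcal S_{\theta_*}$, and let $A$ generate a $C_0$-group. For every $\theta_0>\theta_*$, there are an equivalent norm and constants $0<\lambda\le\Lambda$, $q\in(0,1)$ satisfying (4). If $A$ is bounded, this also holds for some $\theta_0\in(0,\theta_*)$.*

**Proof.** The unforced solution operators over a time span $t$ have norm at most $\beta(1,t)$. Splitting time into intervals of a length $L$ with $\beta(1,L)\le1/2$ gives a uniform bound $Me^{-\lambda t}$ with $\lambda>0$. Define

$$|x|_*=\sup\ e^{\lambda(s_0+\dots+s_k)}\,\|T(s_k)J\cdots JT(s_0)x\|,$$

where the supremum is over $k\in\mathbb N_0$, $s_0,s_k\ge0$ and $s_1,\dots,s_{k-1}\ge\theta_*$. These products are solution operators or, for $s_0=0$, strong limits of them. Hence $\|x\|\le|x|_*\le M\|x\|$. With $q=e^{-\lambda\theta_*}$, the definition gives

$$|T(t)x|_*\le e^{-\lambda t}|x|_*\quad(t\ge0),\qquad|T(\theta_*)Jx|_*\le q|x|_*.\tag{18}$$

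Let $\sigma=\theta_0-\theta_*$. There are $M_1\ge1$ and $\omega$ with $|T(-s)x|_*\le M_1e^{\omega s}|x|_*$ for $s\ge0$. Choose $\Lambda\ge\max\{\omega,\lambda\}$ with $M_1e^{-\Lambda\sigma}\le1$, and put

$$|x|=\sup_{s\ge0}e^{-\Lambda s}|T(-s)x|_*.$$

Then $|x|_*\le|x|\le M_1|x|_*$. For $t\ge0$, we have $|T(t)x|\le e^{-\lambda t}|x|$ and $|T(-t)x|\le e^{\Lambda t}|x|$, which is the first part of (4).

Treating $s\le\sigma$ and $s>\sigma$ separately in the supremum shows that $|T(\sigma)x|\le|x|_*$. Therefore,

$$|T(\theta_0)Jx|\le|T(\theta_*)Jx|_*\le q|x|.$$

If $A$ is bounded, then $T$ is norm continuous. So (18) remains true with some $\theta'\in(0,\theta_*)$ in place of $\theta_*$ and a larger $q<1$. The same argument then applies to any $\theta_0\in(\theta',\theta_*)$. ∎

**Lemma 3.** *Let $p$, $E$ and $\kappa$ be as in the proof of Theorem 1. For every $L>0$, there is a $C>0$ such that, whenever $x\ne0$, $d:=|x-y|/\kappa(|x|)\le1/2$ and $|r-p(x)|\le L$,*

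$$|p(x)-p(y)|\le2d/\lambda,\qquad|E(r,x)-E(r,y)|\le C|x|d.$$

**Proof.** If $p(x)\ge0$, then $|x|\le e^{\Lambda p(x)}$, and the operator norm of $T(p(x))$ is at most $e^{-\lambda p(x)}\le|x|^{-\lambda/\Lambda}$. If $p(x)<0$, then $|x|\le e^{\lambda p(x)}$, and this operator norm is at most $e^{-\Lambda p(x)}\le|x|^{-\Lambda/\lambda}$. In both cases, it is at most $1/\kappa(|x|)$.

Since $\kappa(a)\le a$, we have $|x-y|\le d|x|$. Thus $y\ne0$ and $|y|\le2|x|$. Put $s=p(y)-p(x)$. Then

$$E(s,y)=|T(p(x))y|\in[1-d,1+d].$$

By (6), it follows that $\lambda|s|\le|\ln E(s,y)|\le2d$. Finally, $E(r+s,y)=|T(p(x)-r)y|$, so

$$|E(r,x)-E(r,y)|\le|T(p(x)-r)(x-y)|+|E(r+s,y)-E(r,y)|.$$

The first term is at most $e^{\Lambda L}|x|d$. By (6), the second is at most $(e^{\Lambda|s|}-1)e^{\Lambda L}|y|$. Since $|s|\le2d/\lambda\le1/\lambda$, the claim follows. ∎

For the last lemma, we use Borsuk's theorem: a continuous odd map $[-1,1]^m\to\mathbb R^m$ without zeros on the boundary has odd Brouwer degree at zero. The second homotopy below is the one from the classical proof of invariance of domain (Deimling, 1985, §4).

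**Lemma 4.** *Let $Q\subset\mathbb R^m$, and let $\Psi:[0,h]\times Q\to\mathbb R^m$ be continuous and satisfy (13). If $a+[-1,1]^m\subset Q$, then there is an $a'\in a+[-1,1]^m$ with $\Psi(0,a')=\Psi(h,a)$.*

**Proof.** For $z\in[-1,1]^m$, consider the two homotopies

$$\begin{aligned}z&\mapsto\Psi(0,a+z)-\Psi(\mu,a),&&\mu\in[0,h],\\ z&\mapsto\Psi(0,a+(1-s)z)-\Psi(0,a-sz),&&s\in[0,\tfrac12].\end{aligned}$$

They agree at $\mu=0$ and $s=0$. By (13), neither vanishes when $|z|_\infty=1$. The map at $s=1/2$ is odd and so has nonzero degree. Hence the map at $\mu=h$ has a zero $z$, and we take $a'=a+z$. ∎
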